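# A degree inequality for real polymatroid functions and the complexity of generating minimal feasible sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a monotone submodular function on the subsets of an $n$-element set. Let $\alpha$ count the maximal sets with $f(X)<t$, and let $\beta\ge2$ count the minimal sets with $f(X)\ge t$. For integral polymatroid functions, Boros, Elbassioni, Gurvich and Khachiyan proved that $\alpha\le(n\beta)^{\log t}$. We replace the threshold in this bound by a structural parameter. Say that $f$ has *degree at most $d$* if $2^f$ extends to a log-submodular polynomial, ordinary or tropical, with non-negative coefficients and degree at most $d$ in each variable. We show that then $\alpha\le16d^2(n\beta)^{9+\log d}$, for all real coefficients and thresholds. The result covers arbitrarily weighted sums of integral polymatroid functions, gross substitutes valuations, and log-determinants of sums of positive semidefinite matrices.

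For a system of such inequalities with rational data and polynomial-time evaluation, a new minimal feasible set can be found in time $N^{O(\log N)}$. Here $N$ counts the input, the degree and the sets already found, and weights and thresholds are written in binary. The time is polynomial when the degree and the number of inequalities are fixed. In the oracle model, $N^{\Omega(\log N)}$ queries are necessary. Assuming the weak exponential time hypothesis, even generating the minimal connected collections of given graphs cannot be done in time $N^{O((\log N)^{1-\varepsilon})}$, and is not polynomially reducible to hypergraph dualization.

*Key words:* determinant, dualization, gross substitutes, incremental algorithm, polymatroid function, stable polynomial, submodular function.

## 1 Introduction

### 1.1 Main results

Throughout, $V$ is a set of $n$ elements and logarithms have base 2. We write $X+u$ and $X-u$ for $X\cup\{u\}$ and $X\setminus\{u\}$, and $\chi_X$ for the incidence vector of $X$. A *polymatroid function* is a monotone submodular function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$; it need not be integral. A set is *independent* for a hypergraph $\mathcal H$ if it contains no hyperedge, and $\mathcal I(\mathcal H)$ is the family of maximal independent sets.

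Suppose that $f(H)\ge t>0$ for all $H\in\mathcal H$, and put
$$\beta=|\mathcal H|\ge2,\qquad \mathcal S=\{X\in\mathcal I(\mathcal H)\mid f(X)<t\}.$$
If $\mathcal H$ consists of all minimal solutions of $f(X)\ge t$, then $\mathcal S$ consists of all maximal non-solutions. Boros, Elbassioni, Gurvich and Khachiyan [3] proved, for integral $f$ and $t\ge2$, that
$$|\mathcal S|\le\beta^{(\log t)/c(n,\beta)}\le(n\beta)^{\log t},\tag{1}$$
where $c=c(n,\beta)>0$ solves $2^c(n^{c/\log\beta}-1)=1$. They deduced that the minimal solutions can be generated in incremental quasi-polynomial time, provided that $t$ is quasi-polynomially bounded.

This proviso excludes most numerical inequalities, such as a sum of rank functions with weights written in binary. It cannot simply be dropped, since the generation problem then becomes NP-hard (see Section 3.1). On the other hand, as noted in [3], linear inequalities and weighted transversals obey bounds in which $t$ does not appear. We show that all these cases are governed by one parameter.

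Let $d\ge1$ be an integer. Consider a function on $[0,1]^V$ of one of the two forms
$$p(x)=\sum_a p_a x^a\quad(\textit{ordinary}),\qquad p(x)=\max_a\,p_a x^a\quad(\textit{tropical}),$$
where $a$ ranges over $\{0,\dots,d\}^V$, the coefficients $p_a$ are non-negative reals, and $p_0=1$. Suppose that $p$ is *log-submodular*:
$$p(x\vee y)\,p(x\wedge y)\le p(x)\,p(y)\qquad\text{for all }x,y\in[0,1]^V,\tag{2}$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then $f(X)=\log p(\chi_X)$ is a polymatroid function. We say that $f$ has *degree at most $d$*, and call $p$ its *extension*.

**Theorem 1.** *Let $f$ have degree at most $d$, let $t>0$ be real, and let $\mathcal H$ be a hypergraph with $\beta\ge2$ hyperedges, each satisfying $f(H)\ge t$. Then*
$$|\mathcal S|\le16d^2(n\beta)^9\,\beta^{(\log d)/c(n,\beta)}\le16d^2(n\beta)^{9+\log d}.\tag{3}$$

In Section 2 we show that the theorem applies to the following inequalities.

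| Inequality | Data | Bound $d$ on the degree |
|---|---|---|
| $\sum_j w_jg_j(X)\ge t$ | integral polymatroid functions $g_j$, real $w_j\ge0$ | $\max_v\sum_jg_j(\{v\})$ |
| $\varphi\left(\bigcup_{v\in X}U_v\right)\ge t$ | a monotone gross substitutes valuation $\varphi$, sets $U_v$ | $\max_v\lvert U_v\rvert$ |
| $\det\left(A_0+\sum_{v\in X}A_v\right)\ge T$ | positive semidefinite matrices $A_0,A_v$ | $\max_{v\in V}\operatorname{rank}A_v$ |

The weights, values and matrix entries play no role in these bounds.

If $f$ and $t$ are integral, the first row shows that $\min\{f,t\}$ has degree at most $t$. Thus (3) contains (1), up to a polynomial factor. The integral examples of [2] have $|\mathcal S|=\beta^{(1-o(1))(\log t)/c(n,\beta)}$. Hence the factor $\beta^{(\log d)/c(n,\beta)}$ in (3) is attained, up to a factor $1-o(1)$ in the exponent.

### 1.2 Generating minimal feasible sets

Consider a system
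$$f_i(X)\ge t_i,\qquad i=1,\dots,m,\tag{4}$$
where $t_i>0$ and each $f_i$ has degree at most $d$. Different inequalities may have extensions of different kinds. Let $\mathcal B$ be the family of minimal feasible sets. As in [3], problem $GEN(\mathcal B,\mathcal H)$ takes a subfamily $\mathcal H\subseteq\mathcal B$ and asks for a member of $\mathcal B\setminus\mathcal H$, or for the answer that there is none.

We call (4) *effectively given* if each extension $p$ comes with a polynomial-time procedure of the following kind. Given $Y\subseteq V$ and $v\notin Y$, it returns $q_0,\dots,q_d\ge0$ such that, for $0\le\lambda\le1$,
$$p(\chi_Y+\lambda\chi_{\{v\}})=\sum_jq_j\lambda^j\qquad\text{or}\qquad p(\chi_Y+\lambda\chi_{\{v\}})=\max_jq_j\lambda^j,$$
according to the kind of $p$. In the ordinary case $q_j$ and $2^{t_i}$ are rational. In the tropical case the procedure returns $\log q_j\in\mathbb Q\cup\{-\infty\}$, and $t_i$ is rational. All rationals are written in binary.

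The inequalities in the table are effectively given when their data are rational and $g_j$ and $\varphi$ can be evaluated in polynomial time. Let $N$ be the length of the input plus $n+m+d+|\mathcal H|$.

**Theorem 2.** *For an effectively given system (4) of degree at most $d$ and a non-empty $\mathcal H\subseteq\mathcal B$, problem $GEN(\mathcal B,\mathcal H)$ can be solved deterministically, in space polynomial in $N$, within either of the time bounds*

*(a) $\mathrm{poly}(N)\cdot(n|\mathcal H|)^{m(\log d+\log\log 2d+9)}$;*

*(b) $N^{O(\log N)}$.*

The first minimal feasible set is found by deleting elements from $V$ greedily. We therefore obtain the following.

**Corollary 1.** *The minimal feasible sets of an effectively given system of polynomially bounded degree can be generated in incremental quasi-polynomial time, with no restriction on the size of the thresholds. If $m$ and $d$ are fixed, they can be generated in incremental polynomial time.*

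For example, each of the following families can be generated in incremental polynomial time, for rational data and any threshold $T$:

- the minimal sets of given vectors $a_v$ with $\det\sum_{v\in X}a_va_v^{\mathsf T}\ge T$;
- the minimal edge sets of a graph that contain at least $T$ of its spanning trees;
- the minimal bundles of value at least $T$ under a monotone gross substitutes valuation that can be evaluated in polynomial time.

Theorem 2 cannot be much improved, even for integral functions of small range. We use the *weak exponential time hypothesis* (weak ETH): for no $\eta>0$ can 3-SAT on $\nu$ variables be solved deterministically in time $2^{O(\nu^{1-\eta})}$ (see [10]).

**Theorem 3.** *(a) For all integers $k,l\ge2$ there is a class of integral polymatroid functions on $kl$ elements, of range $t=2^k$ and degree at most $2^{k-1}$, on which $GEN(\mathcal B,\mathcal H)$ with $|\mathcal H|=k\binom l2$ requires $l^k$ queries to a value oracle. Randomized algorithms with error at most $1/3$ require $l^k/3$ queries in expectation.*

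*(b) Let $E_v$, $v\in V$, be explicitly listed graphs on a common vertex set $R$. Let $\mathcal B$ consist of the minimal sets $X$ for which $(R,\bigcup_{v\in X}E_v)$ is connected. Under weak ETH, $GEN(\mathcal B,\mathcal H)$ cannot be solved in time $N^{O((\log N)^{1-\varepsilon})}$ for any $\varepsilon>0$, and it has no polynomial-time Turing reduction to hypergraph dualization.*

Taking $l=2^k$ in part (a) gives $N^{\Omega(\log N)}$ queries. Taking $l\ge k^2$ gives at least $(n|\mathcal H|)^{(\log d)/4}$ queries, where $d=2^{k-1}$. So in the oracle model the exponent in Theorem 2(b), and that in Theorem 2(a) for one inequality, are optimal up to constant factors.

### 1.3 Short descriptions of maximal independent sets

Both upper bounds rest on describing a maximal independent set by a few of its subsets. Fix $f$, $p$ and $t$ as above, and a non-empty hypergraph $\mathcal H$ with $f(H)\ge t$ for all $H\in\mathcal H$.

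A *piece* is either a singleton $\{u\}$ or an *edge piece* $H-u$, where $u\in H\in\mathcal H$. A *deficiency* is a non-increasing supermodular function $\delta:2^V\to\mathbb R_+$ that vanishes on $\mathcal H$.

**Lemma 1.** *Let $\delta$ be a deficiency, $Y\subseteq X\in\mathcal I(\mathcal H)$, and $0<\theta<1$. Then at least one of the following holds:*

*(i) $\delta(Y+u)\le\theta\delta(Y)$ for some $u\in X$;*

*(ii) $\delta(Y\cup P)\le(1-\theta)\delta(Y)$ for some edge piece $P\subseteq X$;*

*(iii) $X=\{u\in V\mid\delta(Y+u)>\theta\delta(Y)\}$.*

For integral $f$ and $t$, one can apply the lemma repeatedly to $\max\{0,t-f\}$ with $\theta=1/2$, and the process ends after about $\log t$ steps. For real $f$ there is no such bound. Our main step is to start the process close to its end. A single edge piece $H-v$, together with a suitable *fraction* of the missing element $v$, comes within a factor $O(d)$ of the accuracy needed to identify $X$.

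For $v\in V$ and $0\le\lambda\le1$, let
$$f_{v,\lambda}(Y)=\log p(\chi_Y\vee\lambda\chi_{\{v\}}).$$
A *scale* is a number $s=2^j$ with $j\in\mathbb Z$. Given a scale $s$ and an integer $K\ge1$, put
$$\lambda=\begin{cases}0&\text{if $p$ is ordinary and }s<1,\\ 2^{-(K+3)s}&\text{otherwise,}\end{cases}\tag{5}$$
and for $v\in H\in\mathcal H$ define
$$\delta_{H,v,s}(Y)=\frac1s\max\left\{0,\ t-f_{v,\lambda}\big((H-v)\cup Y\big)\right\}.\tag{6}$$
This is a deficiency. Indeed, $f_{v,\lambda}$ is monotone, it is submodular by (2), and it is at least $f$. Truncation at $t$ preserves the submodularity of a monotone function.

Write $\Gamma(Z)=\{u\in V\mid f(Z+u)<t\}$. Call a subset $Z$ of $X\in\mathcal I(\mathcal H)$ *decisive* if $\Gamma(Z)=X$, or if $f(Z\cup Q)\ge t$ for some piece $Q\subseteq X$.

**Lemma 2.** *Let $K\ge1$, and suppose that some subset of $X\in\mathcal I(\mathcal H)$ is not decisive. Then there are a hyperedge $H$ with $H\setminus X=\{v\}$ and a scale $s$ such that, for $\delta=\delta_{H,v,s}$:*

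*(i) $\sigma\le s<2\sigma$, where $\sigma=t-f(Z)>0$ for some $Z\subseteq X$;*

*(ii) $\delta(\emptyset)\le(K+3)d$;*

*(iii) if $Y\subseteq X$ and $\delta(Y)\le1/4$, then $(H-v)\cup Y$ is decisive, provided that $f(X)<t$ or that $Y$ is a union of at most $K-1$ pieces.*

The scale $s$ depends on $X$. The last lemma shows that we need not specify it. For $v\notin Z$, a *level set of $(Z,v)$* is a set of the form
$$\{u\in V-v\mid f_{v,\lambda}(Z+u)<\tau\},\qquad 0\le\lambda\le1,\quad\tau\in\mathbb R.$$

**Lemma 3.** *The level sets of $(Z,v)$ are covered by at most $2dn^2$ chains under inclusion. For an effectively given inequality they can be listed in polynomial time.*

The three lemmas, Theorem 1 and Theorem 2(a) are proved in Section 4. Theorem 3 is proved in Section 3, and Theorem 2(b) in Section 5.

### 1.4 Related work

Bounds on $|\mathcal S|$ that do not involve the threshold were known for linear inequalities [4] and weighted transversals [5]. In those cases they are sharper than (3). Elbassioni [9] surveys and extends such bounds for several classes of non-linear inequalities.

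The closest result to Theorem 1 is also in [9]. It extends (1) to real-valued functions, with $t$ replaced by the ratio of $t$ to the least positive marginal value. That ratio can be exponentially large in each row of our table, even for $d=1$. The same paper gives a bound for products of affine functions on integer boxes, with an exponent that depends on the bit length of the data. We treat only Boolean variables, but our bound does not depend on the data.

Corollary 1 includes the classical polynomial cases of one linear inequality [17] and of a fixed number of matroids [14].

For polynomially bounded integral thresholds, the algorithm of [3] solves dualization problems of size $N^{O(\log N)}$. With the algorithm of Fredman and Khachiyan [11] this takes time $N^{o(\log^3N)}$. Elbassioni, Gajjala and Ray [10] recently solved dualization instances of size $M$ in time $M^{O(\sqrt{\log M/\log\log M})}$, which lowers the bound to $N^{o(\log^2N)}$. Theorem 2(b) improves on this and needs no dualization subroutine.

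In the other direction, the reduction of Kobayashi, Kurita and Wasa [13] excludes time $N^{O((\log N)^{1/2-\varepsilon})}$ for dualization under weak ETH; see [10]. The same bound follows for polymatroid inequalities. Theorem 3(b) raises the power $1/2$ to the optimal value $1$.

Two ingredients are borrowed. First, when $\delta(Y)$ counts the members of a list that contain $Y$, Lemma 1 is essentially the halving step used in duality testing by Boros and Makino [6] and by Gottlob and Malizia [12]; see also [8]. The two kinds of pieces already appear in Lemma 10 of [3]. Second, the constructions of Section 3 start from the disjoint cliques example in Section 3 of [3].

## 2 Some polymatroid functions of small degree

The product of two extensions of the same kind is again an extension of that kind. Under this operation the set functions add, and so do the degrees in each variable. The coefficient lists of Section 1.2 can be multiplied in polynomial time.

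### 2.1 Weighted sums of integral polymatroid functions

Let $g$ be an integral polymatroid function and $w\ge0$ a real number. Put
$$p(x)=\max\left\{2^{w\,a(V)}x^a\ \middle|\ a\in\mathbb Z_+^V,\ a(S)\le g(S)\text{ for all }S\subseteq V\right\},$$
where $a(S)=\sum_{v\in S}a_v$. The degree in $x_v$ is at most $g(\{v\})$. By Edmonds' theorem [7], the greedy algorithm maximizes a linear function over the polymatroid of $g$, and it returns an integral point. Therefore
$$\log p(x)=\int_0^\infty g\big(\{v\mid w+\log x_v>\tau\}\big)\,d\tau,$$
with $\log0=-\infty$. For each $\tau$, the set inside the integral turns $\vee$ and $\wedge$ into $\cup$ and $\cap$. Hence (2) holds. The formula also gives $\log p(\chi_X)=wg(X)$ and
$$p(\chi_Y+\lambda\chi_{\{v\}})=\max\left\{2^{wg(Y)},\ 2^{wg(Y+v)}\lambda^{g(Y+v)-g(Y)}\right\}.\tag{7}$$
Taking products proves the first row of the table.

In particular, non-negative linear functions have degree at most 1. The total weight of the hyperedges met by $X$ has degree at most the maximum vertex degree of the hypergraph. A non-negative combination of $k$ matroid rank functions, such as the expected rank over $k$ scenarios with arbitrary probabilities, has degree at most $k$.

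### 2.2 Gross substitutes valuations

Let $\varphi:2^U\to\mathbb R_+$ be a monotone gross substitutes valuation with $\varphi(\emptyset)=0$. Weighted matroid rank functions and assignment valuations are examples. We use two known properties:

- The function $\Phi(\pi)=\max_{S\subseteq U}(\varphi(S)-\pi(S))$ is submodular on $\mathbb R_+^U$ [1].
- For disjoint sets $W,W'$, the greedy algorithm maximizes $\varphi(W\cup S)$ over the subsets $S\subseteq W'$ of any prescribed size; see [16].

Put $\tilde p(y)=\max_S2^{\varphi(S)}\prod_{e\in S}y_e$. For positive $y$ we have $\log\tilde p(y)=\Phi(-\log y)$. So $\tilde p$ satisfies (2) on $(0,1]^U$, and by continuity on $[0,1]^U$. It is a tropical extension of $\varphi$ with $d=1$.

Now let sets $U_v\subseteq U$ be given for $v\in V$. Let $y_e(x)=\max\{x_v\mid e\in U_v\}$, an empty maximum being 0, and put $p(x)=\tilde p(y(x))$. This is a tropical polynomial of degree at most $|U_v|$ in $x_v$. It satisfies (2), because $\tilde p$ is monotone and
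$$y(x\vee x')=y(x)\vee y(x'),\qquad y(x\wedge x')\le y(x)\wedge y(x').$$
For $W=\bigcup_{u\in Y}U_u$, we may take
$$\log q_j=\max\{\varphi(W\cup S)\mid S\subseteq U_v\setminus W,\ |S|=j\},$$
which is computed greedily. This proves the second row.

As an application, let graphs $E_v$ on a vertex set $R$ have non-negative edge costs, and let $C$ be a budget. Choose $M$ larger than $C$ and all costs. Let $\varphi$ be the maximum weight of a forest, where an edge weighs $M$ minus its cost. Then $\varphi(\bigcup_{v\in X}E_v)\ge(|R|-1)M-C$ holds exactly when the chosen graphs contain a spanning tree of cost at most $C$. So for costs given in binary, the minimal such collections can be generated in incremental quasi-polynomial time. The time is incremental polynomial if the graphs have a bounded number of edges each.

### 2.3 Determinants and stable polynomials

Let $A_0$ be a positive definite $r\times r$ matrix, and let the $A_v$ be positive semidefinite. Put $A(x)=A_0+\sum_vx_vA_v$ and $p(x)=\det A(x)/\det A_0$.

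Write each matrix as a sum of as many positive semidefinite rank-one matrices as its rank. The Cauchy–Binet formula then shows that $p$ has non-negative coefficients and degree at most $\operatorname{rank}A_v$ in $x_v$. Moreover,
$$\frac{\partial^2\ln p}{\partial x_u\partial x_v}=-\operatorname{tr}\left(A(x)^{-1}A_uA(x)^{-1}A_v\right)\le0,$$
which gives (2). The coefficients $q_j$ are obtained by interpolation.

If $A_0$ is singular, replace it by $A_0+\epsilon I$. For small $\epsilon>0$, none of the finitely many inequalities $\det A(\chi_X)\ge T$ changes its truth value. For rational data, scale the matrices and $T$ to be integral and let $M$ be the trace of $A(\chi_V)$. Any positive $\epsilon<1/(r(M+1)^{r-1})$ will then do, since it raises each determinant by less than 1. This proves the third row; the case in which $\emptyset$ is feasible is trivial.

Reduced Laplacians give the number of spanning trees in a union of graphs. Diagonal matrices give products of non-negative affine functions.

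More generally, every real stable polynomial $p$ with non-negative coefficients and $p(0)=1$ is an ordinary extension. Indeed, every point of the non-negative orthant lies above the roots of $p$, and at such points $\partial_up/p$ is non-increasing in every variable [15].

## 3 Lower bounds for the generation problem

Since $\mathcal H\subseteq\mathcal B$ and no member of $\mathcal B$ contains another, $\mathcal H\ne\mathcal B$ holds exactly when some independent set of $\mathcal H$ is feasible. Deleting elements greedily from such a set produces a member of $\mathcal B\setminus\mathcal H$. We use this observation here and in both algorithms.

### 3.1 An oracle example

Let $\delta:2^V\to\mathbb Z_+$ satisfy
$$\delta(X+u)\le\delta(X)/2\qquad\text{whenever }u\notin X.\tag{8}$$
For distinct $u,w\notin X$ we then have $\delta(X+u)+\delta(X+w)\le\delta(X)+\delta(X+u+w)$. Hence $\delta(\emptyset)-\delta$ is a polymatroid function.

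For instance, take $\delta(X)=2^{n-|X|}$ on the infeasible sets of any monotone property that fails for $\emptyset$, and $\delta(X)=0$ on the feasible sets. This expresses the property by one polymatroid inequality with $t=2^n$. The NP-hardness of generation for general monotone properties [14] therefore carries over to polymatroid inequalities with unrestricted thresholds and degrees; compare [2].

**Proof of Theorem 3(a).** Split $V$ into $k$ blocks of size $l$, and let $\mathcal H$ consist of all pairs lying within a block. Its maximal independent sets are the $l^k$ transversals of the blocks.

Let $\delta(X)=2^{k-|X|}$ if $X$ is independent, and $\delta(X)=0$ otherwise. For a transversal $Z$, let $\delta_Z$ agree with $\delta$ except that $\delta_Z(Z)=0$. All these functions satisfy (8). Thus $f=2^k-\delta$ and $f_Z=2^k-\delta_Z$ are integral polymatroid functions with value $2^{k-1}$ on singletons. By Section 2.1 they have degree at most $2^{k-1}$.

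For $t=2^k$, the minimal feasible sets of $f$ form $\mathcal H$, and those of $f_Z$ form $\mathcal H\cup\{Z\}$. The functions $f$ and $f_Z$ differ only at $Z$. A correct algorithm run on $f$ must therefore query every transversal. A randomized algorithm must query each transversal with probability at least $1/3$. $\square$

By (7), two value queries simulate one call to the procedure of Section 1.2. So the bound also holds for that form of access, up to a factor of 2.

### 3.2 A graph connectivity example

Let $f(X)$ be $|R|$ minus the number of components of $(R,\bigcup_{v\in X}E_v)$. This is an integral polymatroid function of degree less than $|R|$, and connectivity means $f(X)\ge|R|-1$.

**Proof of Theorem 3(b).** Take a 3-CNF formula with $\nu\ge2$ variables and $O(\nu^3)$ clauses. Put $k=\lceil\sqrt\nu\rceil$, add dummy variables, and divide the variables into $k$ blocks of size $k$. Let
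$$V=\{1,\dots,k\}\times\{0,1\}^k,$$
where $(i,a)$ stands for the assignment $a$ to block $i$. Let $\mathcal H$ consist of the pairs $\{(i,a),(i,a')\}$ with $a\ne a'$. Its maximal independent sets correspond to truth assignments. Put $T_a=\{0\}\cup\{j\mid a_j=1\}$.

The vertex set $R$ consists of a root $*$ and all pairs $(C,y)$, where $C$ is a clause and $y\in\{0,\dots,k\}^k$. The graph $E_{i,a}$ treats each vertex $(C,y)$ as follows.

- If $a$ satisfies a literal of $C$ in block $i$, or if $y_i\notin T_a$, it joins $(C,y)$ to $*$.
- Otherwise, if $y_i\ne0$, it joins $(C,y)$ to the vertex obtained by replacing $y_i$ with $0$.

*Every pair $\{(i,a),(i,a')\}\in\mathcal H$ is feasible.* Fix a clause $C$. If $a$ or $a'$ satisfies $C$, all vertices $(C,y)$ are joined to $*$. Otherwise we may assume by symmetry that there is some $j\in T_a\setminus T_{a'}$. Fix all coordinates of $y$ except $y_i$. On the resulting line, $E_{i,a}$ connects the vertices with $y_i\in T_a$ to each other and joins the rest to $*$. The graph $E_{i,a'}$ joins the vertex with $y_i=j$ to $*$. So the whole line is connected to $*$.

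*The set $\{(1,a^1),\dots,(k,a^k)\}$ is feasible exactly when the corresponding assignment satisfies the formula.* If it does, every vertex $(C,y)$ is joined to $*$. If it violates a clause $C$, then no chosen edge leaves the non-empty set $\{C\}\times T_{a^1}\times\dots\times T_{a^k}$.

If some singleton is feasible, the formula is therefore satisfiable, and we can check this directly. Otherwise $\mathcal H\subseteq\mathcal B$, with equality exactly when the formula is unsatisfiable.

The instance has size $N=2^{O(k\log k)}$ and can be built in time $2^{O(k\log k)}$. For $0<\varepsilon<1$, an algorithm running in time $N^{O((\log N)^{1-\varepsilon})}$ would solve 3-SAT in time
$$2^{O((k\log k)^{2-\varepsilon})}\le2^{O(\nu^{1-\varepsilon/3})},$$
contrary to weak ETH. A polynomial-time Turing reduction to dualization, combined with the algorithm of [10], would give such an algorithm with $\varepsilon=1/2$. $\square$

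## 4 Proofs

We abbreviate $p(\chi_X)$ to $p(X)$. We repeatedly use the following consequence of maximality: if $X\in\mathcal I(\mathcal H)$ and $u\notin X$, then some $H\in\mathcal H$ satisfies $H\setminus X=\{u\}$. Since $X\ne V$, the set $X$ always contains an edge piece.

**Proof of Lemma 1.** Let $L$ be the set on the right of (iii). If some $u\in X$ lies outside $L$, then (i) holds. If some $u\in L$ lies outside $X$, choose $H$ with $H\setminus X=\{u\}$ and put $P=H-u$. The sets $Y\cup P$ and $Y+u$ intersect in $Y$, and their union contains $H$. By supermodularity,
$$\delta(Y\cup P)\le\delta(Y)-\delta(Y+u)<(1-\theta)\delta(Y),$$
so (ii) holds. In the remaining case $X=L$. $\square$

The next lemma says that the fraction (5) of an element retains enough of its value, and yet can be discarded near the threshold.

**Lemma 4.** *Let $s$ be a scale, $K\ge1$, and $g=f_{v,\lambda}$ with $\lambda$ given by (5).*

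*(a) Suppose that $P\subseteq W\subseteq V-v$, that $f(W)<t\le f(P+v)$, and that $f(W+v)-f(W)\le s$. Then $g(P)\ge t-(K+3)ds$.*

*(b) Suppose that $v\notin Z$, that $f(Z+v)\le t+Ks$, and that $g(Z)\ge t-s/4$. Then $f(Z)\ge t-s/2$.*

**Proof.** (a) Suppose first that $\lambda>0$. As $p$ has degree at most $d$ in $x_v$,
$$2^{g(P)}\ge\lambda^dp(P+v)\ge2^{t-(K+3)ds}.$$
If $\lambda=0$, then $p$ is ordinary and $\rho=2^s\le\sqrt2$. Since the coefficients are non-negative,
$$p(P+v)-p(P)\le p(W+v)-p(W)\le(\rho-1)p(W)\le(\rho-1)2^t.$$
Hence $p(P)\ge(2-\rho)2^t\ge\rho^{-2}2^t$, where the last step uses
$$1-\rho^2(2-\rho)=(\rho-1)(\rho^2-\rho-1)\le0.$$
Thus $g(P)=f(P)\ge t-2s$, which suffices.

(b) If $\lambda=0$, then $g=f$ and there is nothing to prove. Otherwise $\lambda p(Z+v)\le2^{t-3s}$. Separate the monomials that contain $x_v$ from those that do not.

In the tropical case this gives $2^{g(Z)}\le\max\{p(Z),\lambda p(Z+v)\}$. The second term is smaller than $2^{g(Z)}$, so $f(Z)\ge g(Z)$.

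In the ordinary case it gives $2^{g(Z)}\le p(Z)+\lambda p(Z+v)$, and we have $s\ge1$. Therefore
$$p(Z)\ge2^t\left(2^{-s/4}-2^{-3s}\right)\ge2^{t-s/2},$$
because $2^{s/4}-1\ge2^{1/4}-1>2^{-5/2}\ge2^{-5s/2}$. $\square$

**Proof of Lemma 2.** Among the subsets of $X$ that are not decisive, choose $Z$ with $f(Z)$ largest, and put $\sigma=t-f(Z)$. Every piece $Q\subseteq X$ satisfies $f(Z\cup Q)<t$. In particular $\sigma>0$ and $X\subseteq\Gamma(Z)$. Since $\Gamma(Z)\ne X$, there is some $v\in\Gamma(Z)\setminus X$. Thus
$$f(Z+v)-f(Z)<\sigma,\qquad f(Z\cup Q)-f(Z)<\sigma\quad\text{for all pieces }Q\subseteq X.\tag{9}$$
Choose $H$ with $H\setminus X=\{v\}$, put $P=H-v$, and let $s$ be the scale with $\sigma\le s<2\sigma$. This gives (i).

Let $W=Z\cup P$. Then $f(W)<t$, since $P$ is a piece. By submodularity and (9), $f(W+v)-f(W)<s$. Lemma 4(a) now gives (ii).

For (iii), we first check that
$$f\big((P\cup Y)+v\big)\le t+Ks.\tag{10}$$
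If $f(X)<t$, the left side is at most $f(X+v)\le f(X)+\sigma<t+s$, again by submodularity and (9). If $Y$ is a union of at most $K-1$ pieces, add these pieces, $P$ and $v$ to $Z$ one at a time. Each addition raises $f$ by less than $\sigma$. So the left side of (10) is at most $f(Z)+(K+1)\sigma=t+K\sigma$.

The assumption $\delta(Y)\le1/4$ means that $f_{v,\lambda}(P\cup Y)\ge t-s/4$. By (10) and Lemma 4(b),
$$f(P\cup Y)\ge t-s/2>t-\sigma=f(Z).$$
By the choice of $Z$, the set $P\cup Y\subseteq X$ is decisive. $\square$

**Proof of Lemma 3.** Consider the $n-1$ continuous functions $h_u(\lambda)=f_{v,\lambda}(Z+u)$, $u\ne v$. We cut $(0,1)$ into open intervals on each of which every difference $h_u-h_w$ has constant sign, possibly zero.

In the ordinary case, $2^{h_u}-2^{h_w}$ is a polynomial of degree at most $d$. We cut at its roots unless it vanishes identically.

In the tropical case, each $h_u$ is a piecewise linear function of $\log\lambda$ with at most $d$ breakpoints. We cut at these breakpoints. Each difference has at most $2d+1$ linear parts, and we also cut at the zero of any part that has exactly one.

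In either case the number of intervals is at most
$$1+(n-1)d+(2d+1)\binom{n-1}2\le2dn^2.$$
On each interval the weak order of the values $h_u$ is fixed, so the corresponding level sets form a chain.

A set $L\subseteq V-v$ is a level set for a given $\lambda$ exactly when $h_u(\lambda)<h_w(\lambda)$ for all $u\in L$ and $w\in(V-v)\setminus L$. This condition is open in $\lambda$. Hence the endpoints of the intervals yield no further level sets.

To list the level sets, choose one point in each interval and sort the values there. In the tropical case this requires only linear equations in $\log\lambda$. In the ordinary case it requires isolating the real roots of a rational polynomial of degree at most $dn^2$, and then comparing the rational numbers $2^{h_u}$. Both tasks take polynomial time. $\square$

We now combine Lemmas 1 and 2 into a procedure, which we call the *descent*. Fix $X\in\mathcal I(\mathcal H)$, $K\ge1$ and $0<\theta<1$.

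- If all subsets of $X$ are decisive, choose any $v\notin X$ and $H$ with $H\setminus X=\{v\}$, and stop with $Y=\emptyset$.
- Otherwise take $H$, $v$ and $\delta$ from Lemma 2 and start with $Y=\emptyset$. While $\delta(Y)>1/4$ and alternative (i) or (ii) of Lemma 1 holds, add the corresponding piece to $Y$.

Each step multiplies $\delta(Y)$ by at most $\max\{\theta,1-\theta\}$, so the descent stops. Put $Z=(H-v)\cup Y$. Suppose that $f(X)<t$, or that at most $K-1$ steps were made. Then
$$X\text{ is a level set of }(Z,v),\quad\text{or}\quad f(Z\cup Q)\ge t\text{ for some piece }Q\subseteq X.\tag{11}$$
Indeed, if the descent stops with $\delta(Y)>1/4$, then Lemma 1(iii) holds. By (6), $X$ is then a level set with $\tau=t-s\theta\delta(Y)$. In every other case $Z$ is decisive, by assumption or by Lemma 2(iii). If $\Gamma(Z)=X$, then $X$ is a level set with $\lambda=0$ and $\tau=t$.

**Proof of Theorem 1.** Hyperedges are non-empty and $\beta\ge2$, so $n\ge2$. Put $\gamma=c(n,\beta)/\log\beta$. The equation defining $c(n,\beta)$ becomes
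$$n^{-\gamma}+(n\beta)^{-\gamma}=1.$$
It follows that $\gamma<1$. Let $\theta=n^{-\gamma}$. Then $1-\theta=(n\beta)^{-\gamma}\le1/2$, and so $2^{1/\gamma}\le n\beta$.

For each $X\in\mathcal S$, run the descent with this $\theta$ and $K=1$. Since $f(X)<t$, statement (11) shows that $X$ is a level set of $(Z,v)$. The pair $(Z,v)$ is determined by $H$, $v$ and the sequence of pieces added. We count the possible sequences.

The *pattern* of a sequence records which steps were of type (i) and which of type (ii). A pattern with $i$ steps of the first type and $j$ of the second has *weight* $w=\theta^i(1-\theta)^j$. It is shared by at most $n^i(n\beta)^j=w^{-1/\gamma}$ sequences. After these steps $\delta(Y)\le4dw$, so a further step is possible only if $w>1/(16d)$.

All patterns that occur therefore lie in the finite binary tree in which a pattern has two children exactly when its weight exceeds $1/(16d)$. Every node of this tree has weight greater than $\omega=(1-\theta)/(16d)$. The weights of the leaves sum to 1, so there are fewer than $2/\omega$ nodes. The number of sequences is thus at most
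$$\frac2\omega\cdot\omega^{-1/\gamma}=32d(n\beta)^\gamma\cdot n\beta\,(16d)^{1/\gamma}\le32d(n\beta)^6d^{1/\gamma}.$$

There are at most $n\beta$ choices of $(H,v)$. No member of $\mathcal S$ contains another, so by Lemma 3 each pair $(Z,v)$ accounts for at most $2dn^2$ members. Hence
$$|\mathcal S|\le64d^2n^2(n\beta)^7d^{1/\gamma}\le16d^2(n\beta)^9d^{1/\gamma}.$$
Finally, $d^{1/\gamma}=\beta^{(\log d)/c(n,\beta)}\le(n\beta)^{\log d}$. $\square$

**Proof of Theorem 2(a).** Put $\beta=|\mathcal H|$, $\ell=\log2d$ and $K=\lceil\log(d\ell)\rceil+7$. Then $K+3\le2\ell+10\le12\ell$, and so
$$2^{K-1}\ge64d\ell\ge4(K+3)d.$$
Consequently the descent with $\theta=1/2$ makes at most $K-1$ steps, and (11) holds for every $X\in\mathcal I(\mathcal H)$.

The algorithm tests the following sets for being both independent and feasible:

1. all unions of at most $m(K+1)$ pieces;
2. for each inequality, all level sets of all pairs $(Z,v)$, where $Z$ is a union of at most $K$ pieces and $v\notin Z$.

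If a set passes the test, the algorithm reduces it to a new minimal feasible set. Otherwise it reports that $\mathcal H=\mathcal B$.

Suppose that $\mathcal H\ne\mathcal B$. Then some $X\in\mathcal I(\mathcal H)$ is feasible. Apply (11) to $X$ and to each of the $m$ inequalities. If the first alternative holds for some inequality, then $X$ itself is tested. Otherwise, for each $i$, the set $X$ contains a union of at most $K+1$ pieces that satisfies the $i$th inequality. The union of these $m$ sets is independent and feasible, and it is tested. So the algorithm is correct.

There are at most $2n\beta$ pieces. The number of ways to select at most $j$ of them is at most $\sum_{i\le j}(2n\beta)^i/i!\le e^2(n\beta)^j$. Since $K+1\le\log d+\log\log2d+9$, the time bound follows from Lemma 3. The selections can be processed one at a time, in polynomial space. $\square$

## 5 Generating minimal solutions of a system with many inequalities

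The preceding algorithm describes a separate descent for each inequality, which puts the factor $m$ into the exponent. To avoid this we add up all the relevant deficiencies and run one descent on their sum. This leaves only polynomially many infeasible maximal independent sets, and a second descent eliminates them.

**Proof of Theorem 2(b).** Put $\beta=|\mathcal H|$ and $K=1$. Write $\Gamma_i$ and $\delta^i_{H,v,s}$ for the objects of Section 1.3 associated with the $i$th inequality.

*A common deficiency.* Every positive number of the form $t_i-f_i(Z)$ is a rational of polynomial length, or the logarithm of such a rational. It is therefore at least $2^{-b}$, where $b=\mathrm{poly}(N)$ is determined by the time bounds of the evaluation procedures.

Consider the functions $\delta^i_{H,v,s}$ with $v\in H\in\mathcal H$ and $2^{-b}\le s<2t_i$. There are polynomially many. Each can be evaluated to polynomially many bits in polynomial time. Indeed, in the tropical case $\log\lambda=-4s$ is rational. In the ordinary case $\lambda$ is $0$ or $2^{-4s}$, with $s$ an integer of size $O(N)$.

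Using these evaluations, retain all of the functions with $\delta(\emptyset)\le4d$ and none with $\delta(\emptyset)>5d$. Let $\Delta$ be the sum of the retained functions. It is a deficiency, and $\Delta(\emptyset)\le\mathrm{poly}(N)$. Let $\tilde\Delta$ be a polynomial-time approximation of $\Delta$ with additive error at most $1/100$.

For $Y\subseteq V$, let $\mathcal C(Y)$ consist of those sets
$$\Gamma_i(P\cup Y),\qquad 1\le i\le m,\quad P\text{ an edge piece},$$
that are infeasible for (4). This family has at most $mn\beta$ members and can be computed in polynomial time.

**Claim.** *If $\Delta(Y)\le1/4$, then every infeasible $A\in\mathcal I(\mathcal H)$ containing $Y$ belongs to $\mathcal C(Y)$.*

To see this, choose $i$ with $f_i(A)<t_i$. For this inequality, a subset $Z\subseteq A$ is decisive only if $\Gamma_i(Z)=A$. If all subsets of $A$ are decisive, then $A=\Gamma_i(P\cup Y)$ for any edge piece $P\subseteq A$. Otherwise Lemma 2 supplies a function $\delta=\delta^i_{H,v,s}$, which was retained by parts (i) and (ii) of that lemma. Thus $\delta(Y)\le\Delta(Y)\le1/4$, and part (iii) gives $A=\Gamma_i((H-v)\cup Y)$. This proves the claim.

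Let $\Delta_Y(Y')$ be the number of members of $\mathcal C(Y)$ that contain $Y'$. This function of $Y'$ is non-increasing and supermodular. It vanishes on $\mathcal H$, because the members of $\mathcal C(Y)$ are infeasible. Hence it is a deficiency as well.

*The algorithm.* Put
$$k=\left\lceil\log_{3/2}\big(4\bar\Delta\big)\right\rceil+\lceil\log(mn\beta)\rceil+1,$$
where $\bar\Delta\ge1$ is a polynomial upper bound on $\Delta(\emptyset)$. Then $k=O(\log N)$. For every pair $Y\subseteq Y'$ of unions of at most $k$ pieces, test the following sets for being both independent and feasible:

1. $\{u\mid\tilde\Delta(Y+u)>\tilde\Delta(Y)/2\}$;
2. $\{u\mid\Delta_Y(Y'+u)>\Delta_Y(Y')/2\}$;
3. if $Y'$ is independent, one maximal independent set containing $Y'$.

As before, a set that passes the test yields a new minimal feasible set, and otherwise we report that $\mathcal H=\mathcal B$. The algorithm runs in time $N^{O(\log N)}$ and polynomial space.

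*Correctness.* Suppose that some $X\in\mathcal I(\mathcal H)$ is feasible. Start with $Y=\emptyset$. While $\Delta(Y)>1/4$ and some piece $Q\subseteq X$ satisfies $\Delta(Y\cup Q)\le\frac23\Delta(Y)$, add $Q$ to $Y$. This takes at most $\lceil\log_{3/2}(4\bar\Delta)\rceil$ steps.

Suppose that the process stops with $\Delta(Y)>1/4$. Applying Lemma 1 with $\theta=2/3$ and with $\theta=1/3$, we get
$$\Delta(Y+u)>\tfrac23\Delta(Y)\quad\text{for }u\in X,\qquad\Delta(Y+u)\le\tfrac13\Delta(Y)\quad\text{for }u\notin X.$$
In both cases $\Delta(Y+u)$ differs from $\Delta(Y)/2$ by more than $1/24$. The approximation therefore does not affect the comparison, and the first test set is $X$.

Suppose instead that $\Delta(Y)\le1/4$. Start with $Y'=Y$ and apply Lemma 1 repeatedly to $\Delta_Y$, with $\theta=1/2$. This deficiency is integral and at most $mn\beta$. After at most $\lceil\log(mn\beta)\rceil+1$ steps, either the second test set is $X$, or we have reached a set $Y'\subseteq X$ with $\Delta_Y(Y')=0$.

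In the latter case, every maximal independent set containing $Y'$ contains $Y$ and lies outside $\mathcal C(Y)$. By the claim it is feasible, so the third test succeeds. $\square$
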